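\documentclass[11pt]{amsart}

\usepackage{amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\M{\mathcal{M}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\Q{\mathcal{Q}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\SPD}{\mathit{SPD}}
\newcommand{\Sym}{\mathit{Sym}_0}
\newcommand{\T}{\mathsf{T}}
\newcommand{\dG}{d_{\mathrm{G}}}
\newcommand{\Err}{\mathcal{E}^*}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}

\title[Minimax clustering of isotropic mixtures via Fr\'echet maps]{Minimax clustering of isotropic mixtures via Fr\'echet maps: Radius-free guarantees for large-dimensional SPD matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

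\begin{document}

\begin{abstract}
A Fr\'echet map sends a point to the list of its distances from finitely many reference points. Shi, Charon, Mang, Labate and Azencott used such maps to cluster $n\times n$ symmetric positive definite matrices, and asked how to choose the reference points with a guarantee. We give an answer for mixtures of $k$ \emph{isotropic} clusters, each invariant under the rotations about its center, with determinants normalized to one. Nothing is assumed about the radii or the moments of the clusters. We show that the Fr\'echet map of an explicit affine-invariant metric, with reference points at the centers, attains the minimax misclassification probability exactly. This probability is small once the centers are separated by a large multiple of $\sqrt{(\log k)/n}$, provided $\log k$ is small compared to $n$. Our main result finds the reference points from unlabeled data. There is an absolute constant $K_0$ such that, if all weights are at least $w$, if $n\ge K_0/w$, and if the centers are $K_0/\sqrt{wn}$ apart, then polynomially many samples and real arithmetic operations produce a Fr\'echet map whose error is within $\varepsilon$ of the minimax value. Without a bound on the running time, separation $K_0\sqrt{\log(2/w)/n}$ suffices, and this order is optimal.
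\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Covariance and connectivity matrices are naturally compared in the affine-invariant geometry of $\SPD(n)$, the manifold of $n\times n$ symmetric positive definite matrices. Running $k$-means in this geometry is slow, because every centroid is the solution of an optimization problem. Shi, Charon, Mang, Labate and Azencott~\cite{shi} proposed to replace each matrix by the vector of its distances to a few reference points, its image under a \emph{Fr\'echet map}, and to partition these vectors by hyperplanes. Their experiments on disjoint geodesic balls and on real data show that this can be fast and accurate. They also show that the outcome depends strongly on the reference points. The authors give two heuristics for choosing them and leave open the problem of finding a choice with a rigorous guarantee.

We solve this problem for mixtures of isotropic clusters. The class contains the uniform distributions on geodesic balls used in~\cite{shi}, the Riemannian Gaussian and Wishart distributions, and many heavy-tailed laws. Different clusters may have different radial laws, all unknown.

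Euclidean experience suggests that any guarantee must compare the distance between the centers with the size of the clusters. Indeed, the uniform distributions on two Euclidean balls with fixed centers become indistinguishable as their common radius grows. For matrices of determinant one this does not happen. Two isotropic clusters are almost disjoint in measure once their centers are much more than $n^{-1/2}$ apart, \emph{however large the clusters are}. We show that a Fr\'echet map with one reference point per cluster exploits this effect optimally, and that its reference points can be computed without labels.

\subsection{Contributions}

Matrices are rescaled to determinant one, and $\Delta$ denotes the smallest affine-invariant distance between two of the $k$ centers of an isotropic mixture. Throughout, $c$ and $K$ are positive absolute constants that may change from line to line.
\begin{itemize}
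\item We identify a metric $\dG$, computed from the same eigenvalues as the Riemannian distance, whose Fr\'echet map is {\bf exactly minimax} over all isotropic mixtures with given centers and weights (Theorem~\ref{thm:minimax}). This holds for every $n\ge2$ and every $k\ge2$.
\item The minimax error is at most $Kk\exp(-cn\min\{\Delta^2,1\})$. For $k\le n$ it can be at least $1/5$ when $\Delta$ is of order $\sqrt{(\log k)/n}$ (Theorem~\ref{thm:rate} and Remark~\ref{rem:sharp}). The choice of metric matters: assignment to the nearest \emph{true} center, in the Riemannian or the log-Euclidean distance, can misplace a third of a cluster when $\Delta=1$ and $n$ is large (Proposition~\ref{prop:riem}).
\item Our main result, Theorem~\ref{thm:main}, is a {\bf polynomial-time selection of reference points from unlabeled data} that comes within $\varepsilon$ of the minimax error. For equal weights it requires $n\ge Kk$ and $\Delta\ge K\sqrt{k/n}$. Its cost does not depend on the radial laws, on the condition numbers of the centers, or on how far apart the centers are. A variant with polynomial sample size, but no time bound, works at the optimal separation $K\sqrt{(\log k)/n}$.
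\end{itemize}

\subsection{Limitations}

\begin{itemize}
\item Isotropy is essential to the proofs. Correlation matrices, for instance, do not satisfy it. Optimality is meant in the worst case over radial laws, and tight clusters can be separated at smaller distances.
\item In polynomial time we reach the optimal dependence on $n$, but $\sqrt k$ in place of $\sqrt{\log k}$.
\item The selection algorithm is a theoretical one. We count operations on real numbers, we do not optimize constants or exponents, and we report no experiments. We do not analyze the heuristics of~\cite{shi}, and our final hyperplanes are not obtained by Lloyd iterations.
\end{itemize}

\subsection{Related Work}

The closest work is~\cite{shi}, where linear separability of the images of disjoint balls is proved for Fr\'echet maps of Euclidean space. Classification and clustering on $\SPD(n)$ have been developed for parametric isotropic families, including Riemannian Gaussians~\cite{said} and elliptical Wishart laws~\cite{ayadi}. Those methods use the form of the radial law and rely on EM or Lloyd iterations. We know of no earlier clustering guarantee that is uniform over radial laws.

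The geometric ingredients are classical. Lemma~\ref{lem:mean} is the mean value property behind Furstenberg's Poisson formula~\cite{furstenberg}. The existence of a radius-free bound on the overlap of two isotropic densities is implicit in Herz's majorization principle~\cite{herz,chh}, which bounds their Hellinger affinity by the Harish-Chandra function. The metric $\dG$ belongs to the known family of invariant Finsler metrics~\cite{bhatia,kl}. Discarding a radial nuisance parameter to obtain a minimax procedure is the idea behind Tyler's estimator for vector data~\cite{tyler}; see~\cite{fm} for finite-sample guarantees. The likelihood of a random subspace and its geodesic convexity were studied in~\cite{chikuse,amr}, for a single population. Our lower bound is an amenability argument of Hunt--Stein type.

For Euclidean mixtures, spectral projection gives separation conditions that are proportional to the noise level and polynomial in $k$~\cite{vw,am}. For spherical Gaussians the statistically correct factor is $\sqrt{\log k}$~\cite{rv}, and it is nearly attained in polynomial time in~\cite{liuli}. These results do not apply directly here, since the centers may be spread over many scales and no single tangent space need represent them all faithfully. We borrow the spectral projection, the scheme of a coarse estimate followed by local refinement~\cite{rv}, and a counting argument from list decoding~\cite{dks}. Our descent with unlabeled gradients is similar in spirit to the moment descent of~\cite{liliang}.

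\subsection{Layout}

Section~\ref{s:background} introduces the model, random flags and the metric $\dG$. Section~\ref{s:optimal} treats known centers. Section~\ref{s:selection} states the main theorem and describes the algorithm, and Section~\ref{s:conclusion} concludes. The longer proofs are in Appendices~\ref{app:lemmas}--\ref{app:main}.

\section{Background and general framework}\label{s:background}

\subsection{Isotropic mixtures}

Let $n\ge2$ and $\M=\{P\in\SPD(n):\det P=1\}$. Data and centers in $\SPD(n)$ are first rescaled to lie in $\M$. The discarded coordinate $\log\det P$ is Euclidean, and wide noise can make it useless.

We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $\Sym$ for the space of traceless symmetric matrices. If $t_1\ge\dots\ge t_n$ are the logarithms of the eigenvalues of $P^{-1}X$, the affine-invariant distance is $d(P,X)=(\sum_a t_a^2)^{1/2}$. With this distance $\M$ is a Cartan--Hadamard manifold with sectional curvatures in $[-1/2,0]$. For $H\in\Sym$ put
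\[
P[H]=P^{1/2}e^HP^{1/2}.
\]
Then $s\mapsto P[sH]$ is a geodesic of speed $|H|$, and we use this to identify every tangent space with $\Sym$.

\begin{definition}
A random matrix $X\in\M$ is \emph{isotropic about} $C\in\M$ if $Y=C^{-1/2}XC^{-1/2}$ has the same law as $OYO^\T$ for every $O\in O(n)$. An \emph{isotropic mixture} has $k\ge2$ distinct centers $C_1,\dots,C_k$ and positive weights $w_1,\dots,w_k$. A sample has label $j$ with probability $w_j$ and, given this label, is isotropic about $C_j$. We set $\Delta=\min_{i\ne j}d(C_i,C_j)$. The \emph{risk} of a classifier is the probability that it assigns a wrong label to a sample.
\end{definition}

For example, a rescaled sample covariance matrix $C^{1/2}ZZ^\T C^{1/2}$ is isotropic about $C$ whenever $Z$ has rank $n$ and $OZ$ has the same law as $Z$ for all $O\in O(n)$. The columns of $Z$ may be dependent and heavy-tailed.

\subsection{Random flags}

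A \emph{flag} is a chain $\xi=(V_1\subset\dots\subset V_{n-1})$ of subspaces of $\R^n$ with $\dim V_q=q$. The flag of an invertible matrix is formed by the spans of its first $q$ columns. Let $B_V$ be a matrix whose columns are an orthonormal basis of $V$, and define
\[
\beta_V(P)=\log\det(B_V^\T P^{-1}B_V),\qquad b_\xi(P)=\sum_{q=1}^{n-1}\beta_{V_q}(P).
\]
Let $\nu_P$ be the law of the flag of $P^{1/2}\Gamma$, where $\Gamma$ has independent standard Gaussian entries. One may equally take $\Gamma$ Haar distributed in $O(n)$ or $SO(n)$. The measure $\nu_\Id$ is the unique rotation-invariant probability on flags. If $\det S=\pm1$, then $S$ maps $\nu_P$ to $\nu_{SPS^\T}$, and the differences $\beta_V(P)-\beta_V(P')$ are unchanged under $(V,P,P')\mapsto(SV,SPS^\T,SP'S^\T)$.

Under $\nu_P$, the densities of $V_q$ and of $\xi$ with respect to the uniform measures are, respectively,
\begin{equation}\label{eq:density}
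e^{-\frac n2\beta_{V_q}(P)}\qquad\text{and}\qquad e^{-b_\xi(P)}.
\end{equation}
The first formula is in~\cite{chikuse} and~\cite[eq.~(2)]{amr}. The second is the Poisson kernel. To check it, put $Y_q=e^{\beta_{V_q}(P)}$ and $Y_0=Y_n=1$. Given $V_{q-1}$, the line $V_q/V_{q-1}$ is spanned by a Gaussian vector in $\R^n/V_{q-1}$ and has density $Y_{q-1}^{-1/2}(Y_q/Y_{q-1})^{-(n-q+1)/2}$. The product over $q=1,\dots,n$ is $\prod_q Y_q^{-1}$.

\begin{lemma}\label{lem:mean}
Let $X$ be isotropic about $C$ and, given $X$, let $\xi$ have law $\nu_X$. Then $\xi$ has law $\nu_C$.
\end{lemma}

\begin{proof}
The law of $C^{-1/2}\xi$ is rotation invariant, so it equals $\nu_\Id$.
\end{proof}

\subsection{The Fr\'echet mapping for the Gini metric}

With $t_1\ge\dots\ge t_n$ as above, so that $\sum_at_a=0$, define
\[
\dG(P,X)=\frac12\sum_{a<b}(t_a-t_b)=\sum_{q=1}^{n-1}(t_1+\dots+t_q).
\]
This is a multiple of Gini's mean difference of the $t_a$. By Cauchy interlacing,
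\begin{equation}\label{eq:kyfan}
\beta_V(P)-\beta_V(X)\le t_1+\dots+t_q\qquad(\dim V=q),
\end{equation}
with equality when $V$ is spanned by $q$ leading eigenvectors of $XP^{-1}$. These subspaces can be chosen nested, so
\begin{equation}\label{eq:dual}
\dG(P,X)=\max_\xi\,\bigl(b_\xi(P)-b_\xi(X)\bigr).
\end{equation}
Hence $\dG$ satisfies the triangle inequality. It is clearly symmetric and positive off the diagonal, so it is an affine-invariant metric on $\M$. By Cauchy--Schwarz, $\dG\le n^{3/2}d$.

\begin{definition}
For reference points $R_1,\dots,R_k\in\M$, let $F(X)=(\dG(R_1,X),\dots,\dG(R_k,X))$. Given offsets $o\in\R^k$, the associated \emph{Fr\'echet rule} assigns to $X$ the label
\begin{equation}\label{eq:rule}
\argmin_j\ \bigl(F_j(X)-o_j\bigr),
\end{equation}
with ties broken arbitrarily.
\end{definition}

In the terminology of~\cite{shi}, $F$ is the $1$-Fr\'echet map of $(\M,\dG)$. The rule~\eqref{eq:rule} sends $F(X)$ to the nearest of the centroids $o-e_1,\dots,o-e_k$ in $\R^k$, where $e_j$ is the $j$th basis vector.

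\section{Optimal Fr\'echet maps}\label{s:optimal}

\subsection{The minimax risk}

By~\eqref{eq:density}, the smallest possible error in guessing the label of a flag drawn from $\sum_jw_j\nu_{C_j}$ is
\[
\Err=1-\int\max_j\,w_je^{-b_\xi(C_j)}\,d\nu_\Id(\xi).
\]
This number depends only on the centers and the weights.

\begin{theorem}\label{thm:minimax}
Fix distinct centers $C_1,\dots,C_k\in\M$ and positive weights $w_1,\dots,w_k$.
\begin{enumerate}
\item For every isotropic mixture with these centers and weights, the Fr\'echet rule with $R_j=C_j$ and $o_j=\log w_j$ has risk at most $\Err$.
\item For every $\varepsilon>0$ there is such a mixture on which every classifier has risk at least $\Err-\varepsilon$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) A sample with label $i$ can be realized as $X=C_i^{1/2}ODO^\T C_i^{1/2}$, where $D$ is diagonal with non-increasing entries and $O$ is an independent Haar matrix. Let $\xi$ be the flag of $C_i^{1/2}O$. It has law $\nu_{C_i}$. The columns of $C_i^{1/2}O$ are ordered eigenvectors of $XC_i^{-1}$, so $\xi$ attains the maximum in~\eqref{eq:dual} for $P=C_i$. Therefore
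\begin{equation}\label{eq:coupling}
\dG(P,X)-\dG(C_i,X)\ \ge\ b_\xi(P)-b_\xi(C_i)\qquad\text{for all }P\in\M.
\end{equation}
If $X$ receives a label $j\ne i$, it follows that $w_je^{-b_\xi(C_j)}\ge w_ie^{-b_\xi(C_i)}$. Equality has probability zero, because $b_\xi(C_j)-b_\xi(C_i)$ is real analytic on the connected manifold of flags and takes both values $\pm\dG(C_i,C_j)$. Thus, up to a null event, the Fr\'echet rule errs only when the optimal rule for $\xi$ errs.

(2) Let $\mathsf B$ be the group of upper triangular matrices with positive diagonal and determinant one. For $O\in O(n)$, write $C_j^{1/2}O=O'S$ with $O'\in O(n)$ and $S\in\mathsf B$. As $j$ and $O$ vary, $S$ stays in a compact set. The group $\mathsf B$ is solvable, hence amenable. By Reiter's property~\cite[Appendix~G]{bhv}, there is a random $A\in\mathsf B$ such that $SA$ and $A$ are within $\varepsilon$ in total variation for all $S$ in this compact set.

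Take $O$ Haar distributed and independent of $A$. Given the label $j$, let $X=C_j^{1/2}OAA^\T O^\T C_j^{1/2}$, which is isotropic about $C_j$. Since $X=O'(SA)(SA)^\T O'^\T$, its law is within $\varepsilon$ of the law of $X'=O'AA^\T O'^\T$. The flag $\xi$ of $O'$ has law $\nu_{C_j}$ and determines $O'$ up to the signs of its columns. Given $\xi$ and $j$ these signs are uniform, because changing column signs of $O$ changes those of $O'$ in the same way. So $X'$ is generated from $\xi$ without using the label, and every classifier of $X'$ has risk at least $\Err$.
\end{proof}

\subsection{Estimates for random subspaces}

The next three lemmas are used both to bound $\Err$ and to select reference points. They are proved in Appendix~\ref{app:lemmas}. For a subspace $V$ of dimension $q$, let $\Pi$ be the orthogonal projector onto $P^{-1/2}V$ and put
\[
G_V(P)=\Pi-\tfrac qn\,\Id\in\Sym,\qquad\text{so that}\quad|G_V(P)|\le\sqrt n/2.
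\]

\begin{lemma}\label{lem:convex}
The gradient of $\beta_V$ at $P$ is $-G_V(P)$. Its Hessian in the direction $H$ is $|(\Id-\Pi)H\Pi|^2$, which lies in $[0,|H|^2/2]$. If $V$ is the $q$-dimensional member of a flag with law $\nu_C$, the function $P\mapsto\E[\beta_V(P)-\beta_V(C)]$ has zero gradient at $C$, and its Hessian is at least $c\,q(n-q)/n^2$ on the ball of radius $1$ about $C$.
\end{lemma}

From now on $h=\lfloor n/2\rfloor$, and $V$ without a subscript denotes the $h$-dimensional member of a flag. Let $f_C(P)=\E[\beta_V(P)-\beta_V(C)]$ under $\nu_C$, and write $d=d(P,C)$. Lemma~\ref{lem:convex} and the convexity inequality $d\,|\nabla f_C|\ge f_C$ give, for an absolute constant $c_0>0$,
\begin{equation}\label{eq:growth}
c_0\min\{d^2,d\}\le f_C(P)\le d^2/4,\qquad|\nabla f_C(P)|^2\ge c\min\{f_C(P),1\}.
\end{equation}

The first concentration estimate is rough, but holds at all distances.

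\begin{lemma}\label{lem:rough}
There is a function $\Lambda(C,P)\ge f_C(P)$ with $\Lambda(C,C)=0$ such that both of the following variables satisfy $\E e^{|Z|/4}\le n^K$:
\begin{enumerate}
\item $Z=\beta_V(P)-\beta_V(C)-\Lambda(C,P)$, where $P$ is fixed and $V$ is drawn from $\nu_C$;
\item $Z=\log\bigl(\binom nh\det[B_V,B_W]^2\bigr)-\beta_V(C)-\beta_W(C)$, where $V$ is fixed and $W$ is the $(n-h)$-dimensional member of a flag with law $\nu_C$.
\end{enumerate}
\end{lemma}

The second has the sharp scale $n^{-1/2}$. It allows $P^{-1}C$ to be very badly conditioned, provided most of its eigenvalues are of order one.

\begin{lemma}\label{lem:sharp}
Let $V$ be drawn from $\nu_C$, and let $d=d(P,C)$.
\begin{enumerate}
\item Suppose $d\le\sqrt n/10$. Let $1\le s\le n$, and let $\Q$ be an orthogonal projector of rank $m$ on $\Sym$. With probability at least $1-Ke^{-cs}$,
\[
\bigl|\Q\bigl(G_V(P)-\E G_V(P)\bigr)\bigr|\le K\sqrt{\frac{m+s}n},\qquad
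\bigl|\beta_V(P)-\beta_V(C)-f_C(P)\bigr|\le Kd\sqrt{\frac sn}.
\]
Moreover, $\E\langle G_V(P)-\E G_V(P),U\rangle^4\le K|U|^4/n^2$ for all $U\in\Sym$.
\item For arbitrary $P$, put $\delta=\min\{d,1\}$. Then $\beta_V(P)-\beta_V(C)\ge c\delta^2$ with probability at least $1-Ke^{-cn\delta^2}$.
\end{enumerate}
\end{lemma}

\subsection{The separation threshold}

\begin{theorem}\label{thm:rate}
For all centers and weights,
\[
\Err\le Kk\exp\bigl(-cn\min\{\Delta^2,1\}\bigr).
\]
If the weights are equal and $\Delta_+=\max_{i,j}d(C_i,C_j)$, then
\[
\Err\ge\tfrac14e^{-n\Delta_+^2/4}\quad(k=2),\qquad\Err\ge1-\frac{n\Delta_+^2/4+\log2}{\log k}\quad(k\ge3).
\]
\end{theorem}

\begin{proof}
The number $\Err$ is at most the error of the rule $\argmin_j\beta_V(C_j)$, which is bounded by Lemma~\ref{lem:sharp}(2) and a union bound. By~\eqref{eq:density} and Lemma~\ref{lem:convex}, the Kullback--Leibler divergence between $\nu_{C_i}$ and $\nu_{C_j}$ is a sum of $n-1$ terms, each at most $\Delta_+^2/4$. The lower bounds are then the inequalities of Bretagnolle--Huber and Fano~\cite[Chapter~2]{tsybakov}.
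\end{proof}

\begin{remark}\label{rem:sharp}
Let $2\le k\le n$, let $E_1,\dots,E_k\in\Sym$ be orthonormal, and put $s=\frac13\sqrt{(\log k)/n}$. The mutual distances of the centers $e^{sE_j}$ lie between $\sqrt2\,s$ and $2s$. With equal weights, Theorem~\ref{thm:rate} gives $\Err\ge1/5$. So a separation of order $\sqrt{(\log k)/n}$ is needed to guarantee a small risk, even if the centers are known.
\end{remark}

\subsection{Comparison with the Riemannian and log-Euclidean assignments}

Intrinsic $k$-means assigns $X$ to the center nearest for $d$. This amounts to comparing the coordinates of the Riemannian Fr\'echet map of~\cite{shi}, with reference points at the centers. That rule shares the radius-free behavior when the noise has a well spread spectrum, but not in general.

\begin{proposition}\label{prop:riem}
\begin{enumerate}
\item Let $\gamma>0$. Consider an isotropic mixture in which, given the label $j$, the log-eigenvalues of $C_j^{-1}X$ almost surely satisfy $\sum_{a<b}(t_a-t_b)\ge\gamma n^2(t_1-t_n)$. Then the rule $\argmin_jd(C_j,X)$ has risk at most $Kk\exp(-c\gamma^2n\min\{\Delta^2,1\})$.
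\item For every sufficiently large even $n$, there are centers with $d(C_1,C_2)=1$ and an $X$ isotropic about $C_1$ that is closer to $C_2$ with probability greater than $1/3$. This holds both for $d$ and for the log-Euclidean distance $|\log P-\log X|$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:riem}. For the centers in (2), the rule of Theorem~\ref{thm:minimax} has risk at most $Ke^{-cn}$.

\section{Reference point selection}\label{s:selection}

We now assume that the labels, centers, weights and radial laws are all unknown, as is $k$. Only a lower bound $w$ on the weights is given. An \emph{operation} is an arithmetic operation, comparison, logarithm or exponential of real numbers, the generation of a Gaussian or uniform variable, or a spectral decomposition of a symmetric matrix of order at most $n^2$.

\begin{theorem}\label{thm:main}
There is an absolute constant $K_0$ with the following property. Let $0<w\le1/2$, $0<\varepsilon<1$ and $n\ge K_0/w$. Consider any isotropic mixture in $\M$ whose weights are all at least $w$.
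\begin{enumerate}
\item Suppose $\Delta\ge K_0/\sqrt{wn}$. Given $w$ and $\varepsilon$, Algorithm~\ref{alg} uses at most $(n/\varepsilon)^K$ independent unlabeled samples and operations. With probability at least $9/10$ it returns exactly $k$ reference points $R_j$ and offsets $o_j$ such that, after relabeling,
\[
\max_jd(R_j,C_j)\le\varepsilon,
\]
and the Fr\'echet rule~\eqref{eq:rule} has risk at most $\Err+\varepsilon$ on a new sample.
\item Suppose only that $\Delta\ge K_0\sqrt{\log(2/w)/n}$. Then the exhaustive variant of Algorithm~\ref{alg} has the same guarantees, except for the bound on the number of operations.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Lemma~\ref{lem:mean} removes the radial laws and leaves the parametric mixture $\sum_jw_j\nu_{C_j}$. The remaining task is to minimize each of the convex functions $f_{C_j}$ without knowing which samples belong to it. A single flag does not locate its center, and its gradient $G_V$ has norm of order $\sqrt n$, while we need gradients to an accuracy of order $n^{-1/2}$. We therefore work at two scales. Lemma~\ref{lem:rough} brings us within distance $O(\log n)$ of each center. This is well inside the range of Lemma~\ref{lem:sharp}, which then allows a descent driven by short lists of possible gradients.

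\begin{algorithm}
\caption{Reference point selection from unlabeled data.}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} samples from an isotropic mixture, a weight bound $w$, an accuracy $\varepsilon$
\STATE Draw anchors and probes, and attach an acceptance test to each anchor (Stage 1)
\FOR{each anchor}
\STATE Compute a starting point from the accepted draws (Stage 2)
\STATE Improve a list of points by alternating gradient steps and votes (Stage 3)
\ENDFOR
\STATE Pool the lists and keep one point per cluster (Stage 4)
\STATE Refine these points and estimate the weights (Stage 5)
\STATE {\bf Output:} reference points $R_1,\dots,R_k$ and offsets $o_1,\dots,o_k$
\end{algorithmic}
\end{algorithm}

To describe the stages, put
\[
L=\log n,\qquad\lambda=\log(2/w),\qquad N_u=\lceil10(\lambda+u)/w\rceil\quad(u=0,1,\dots).
\]
Let $\kappa=1/w$ for the polynomial-time algorithm and $\kappa=\lambda$ for the exhaustive variant. The absolute constants $K_1,\dots,K_5$ are fixed in the proof. A \emph{draw} takes a new sample $X$ and a new Gaussian matrix $\Gamma$, and returns the flag of $X^{1/2}\Gamma$. A \emph{batch} consists of $n^9$ draws. A draw \emph{votes} on a finite subset of $\M$ by choosing a point that minimizes $\beta_V$. Each step below uses new draws.

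\subsection{Coarse localization}

\subsubsection*{Stage 1}
Make $N_0$ draws called \emph{anchors} and $N_0$ draws called \emph{probes}. Let $W_s$ be the $(n-h)$-dimensional member of probe $s$, and put $p_s(V)=\log\bigl(\det[B_V,B_{W_s}]^2\bigr)$. An anchor with $h$-dimensional member $V^\circ$ \emph{accepts} a draw if the numbers $p_s(V)-p_s(V^\circ)$, $1\le s\le N_0$, lie in an interval of length $K_1L$. An \emph{accepted average} is an average over a batch in which rejected draws contribute zero.

\subsubsection*{Stage 2}
Take the first $n+1$ accepted draws of a batch, and let $x_0,\dots,x_n$ span their one-dimensional members. (If there are too few, discard the anchor.) Write $x_0=\sum_{t=1}^n\alpha_tx_t$, and let $P$ be $\sum_t\alpha_t^2x_tx_t^\T$ rescaled to determinant one. Put $\eta=c_0w/8$. Repeat the following at most $n^4$ times: compute the accepted average $\hat g$ of $G_V(P)$; stop if $|\hat g|\le3\eta$, and otherwise replace $P$ by $P[\hat g]$.

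\subsection{Descent with unlabeled gradients}

\subsubsection*{Stage 3}
Start from the list $\{P\}$ and run $T=2\lceil K_2L^2\rceil$ rounds, numbered backwards as $u=T,\dots,1$. In round $u$, compute for each $P$ in the list a set $\mathcal G(P)\subset\Sym$ by one of the two methods below. The \emph{candidates} are the points
\[
P\bigl[\hat g/\max\{1,|\hat g|\}\bigr],\qquad P\text{ in the list},\quad\hat g\in\mathcal G(P).
\]
Let $N_u$ draws vote on the candidates. The new list consists of those that receive a vote.

\emph{Spectral method.} Compute the accepted average $\widehat M$ of the operator $G_V(P)\otimes G_V(P)$ on $\Sym$. Let $\Q$ project onto $\lfloor1/w\rfloor$ leading eigenvectors of $\widehat M$. The set $\mathcal G(P)$ consists of the matrices $\Q G_V(P)$ for $N_u$ further draws.

\emph{Exhaustive method} (for part (2) of the theorem). Put $r_*=K_3\sqrt{\lambda/n}$ and take one batch. Call $g\in\Sym$ \emph{plausible} if some subset of the batch, of size at least $wn^9/2$, has the following property: for every unit $U\in\Sym$, at most a fraction $w/20$ of the subset satisfies $|\langle G_V(P)-g,U\rangle|>r_*$. Let $\mathcal G(P)$ be a maximal set of plausible points with mutual distances greater than $2r_*$, or $\{0\}$ if no point is plausible.

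\subsection{Pruning and refinement}

\subsubsection*{Stage 4}
Let $N_0$ draws vote on the union of the final lists of all anchors. Put $r=K_4\sqrt{\kappa/n}$. Among the points that receive a vote, keep a maximal set $\{R_j^0\}$ with mutual distances greater than $2r$.

\subsubsection*{Stage 5}
Let $\Theta$ be the set of $\theta=(R_j,y_j)_j$ with $d(R_j,R_j^0)\le r$ and $\log w\le y_j\le0$. It is a convex subset of a product of copies of $\M\times\R$, which we equip with the metric $\sum_j(n|H_j|^2+z_j^2)$ on tangent vectors $(H_j,z_j)_j$. Define
\[
\ell_V(\theta)=\sum_je^{y_j}-\log\sum_je^{y_j-\frac n2\beta_V(R_j)}.
\]
Put $\zeta=\varepsilon^2/(K_5n^3)$ and $\tau=w\zeta^2/(K_5n^2)$. Starting anywhere in $\Theta$, take $\lceil K_5\log(n/\zeta)/(w\tau)\rceil$ steps $\theta\mapsto\exp_\theta(-\tau\nabla\ell_V(\theta))$, each with a new draw and each followed by the nearest-point projection onto $\Theta$. Return the final points $R_j$ and the offsets $o_j=y_j+v_j$, where the $v_j$ are independent and uniform on $[0,\varepsilon/2]$. The only role of the $v_j$ is to make near-ties unlikely.

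\section{Conclusion and future perspectives}\label{s:conclusion}

For isotropic mixtures of matrices with determinant one, a Fr\'echet map with $k$ reference points loses nothing in the minimax sense, provided it is built on the Gini metric. The separation it needs decreases with the matrix size and does not involve the size of the clusters. Under the hypotheses of Theorem~\ref{thm:main}, the reference points can be learned without labels.

Three questions remain. The first is whether polynomial time is possible at separation $\sqrt{(\log k)/n}$. Only the construction of the gradient lists in Stage~3 stands in the way, and this is a Euclidean problem. The second is how much anisotropy the selection procedure can tolerate. The third is whether a simple Lloyd-type iteration for $\dG$ retains the advantage over the Riemannian assignment at the matrix sizes met in applications.

\appendix

\section{Proofs of Lemmas~\ref{lem:convex}, \ref{lem:rough} and~\ref{lem:sharp}}\label{app:lemmas}

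\begin{proof}[Proof of Lemma~\ref{lem:convex}]
Let $B$ be an orthonormal basis of $P^{-1/2}V$. Then
\[
\beta_V(P[sH])-\beta_V(P)=\log\det(B^\T e^{-sH}B).
\]
The first two derivatives at $0$ are $-\langle\Pi,H\rangle$ and $|HB|^2-|B^\T HB|^2=|(\Id-\Pi)H\Pi|^2$, as in~\cite{amr}. The latter is at most $|H|^2/2$ because $H$ is symmetric. At $P=C$ the projector is uniformly distributed, so $\E G_V(C)=0$.

Let $d(P,C)\le1$ and $S=P^{-1/2}C^{1/2}$, so that $\|S^{\pm1}\|\le e^{1/2}$. The range of $\Pi$ is the image under $S$ of the range of a uniformly distributed projector $\Pi_0$ of rank $q$. The matrix $A=S^{-1}HS$ is traceless, $|A|\ge|H|/e$, and
\[
(\Id-\Pi_0)A\Pi_0=(\Id-\Pi_0)S^{-1}\,(\Id-\Pi)H\Pi\,S\Pi_0.
\]
Hence $|(\Id-\Pi)H\Pi|\ge|(\Id-\Pi_0)A\Pi_0|/e$. For a Haar orthonormal basis $(u_a)$ we have $\sum_{a,b}(u_a^\T Au_b)^2=|A|^2$. Since $A$ is traceless, $\E(u_1^\T Au_1)^2\le2|A|^2/(n(n+2))$. It follows that $\E(u_1^\T Au_2)^2\ge|A|^2/(2n^2)$, and so $\E|(\Id-\Pi_0)A\Pi_0|^2\ge q(n-q)|A|^2/(2n^2)$.
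\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rough}]
Let $\Gamma$ be an $n\times h$ Gaussian matrix. Then $B=\Gamma(\Gamma^\T\Gamma)^{-1/2}$ is a uniform orthonormal frame, independent of $\Gamma^\T\Gamma$. For a set $I$ of $h$ rows put $Y_I=\binom nh\det(B_I)^2$. These variables have a common law, and their mean is $1$ by Cauchy--Binet. We have $\det(\Gamma_I)^2=\det(B_I)^2\det(\Gamma^\T\Gamma)$, and $\det(\Gamma_I)^2$ is distributed as a product of independent variables $\chi_1^2,\dots,\chi_h^2$. Divide each determinant by its mean. Independence and Jensen's inequality for the factor $\det(\Gamma^\T\Gamma)$ give
\[
\E Y_I^{-1/4}\le\prod_{q=1}^h\E(\chi_q^2/q)^{-1/4}\le\prod_{q=1}^h(1+K/q)\le n^{K}.
\]
If $Y$ is a fixed convex combination of the $Y_I$, then $\E Y^{1/4}\le1$ by concavity and $\E Y^{-1/4}\le n^K$ by convexity. So it suffices to show that in both cases $e^Z$ has the law of such a $Y$.

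In case (1), define $\Lambda(C,P)=\log\E e^{\beta_V(P)-\beta_V(C)}$, which is at least $f_C(P)$ by Jensen's inequality. By invariance assume that $C=\Id$ and $P$ is diagonal. Then $\det(B^\T P^{-1}B)$ is a positive combination of the $Y_I$ by Cauchy--Binet, and $e^Z$ is this combination divided by its mean.

In case (2), multiply $[B_V,B_W]$ by $C^{-1/2}$ and orthonormalize each of the two blocks. This gives $e^Z=\binom nh\det[B_{V'},B_{W'}]^2$, with $V'=C^{-1/2}V$ and $W'=C^{-1/2}W$. The determinant is $\pm\det(B_{V'}^\T B_{W'^\perp})$, and $W'^\perp$ is uniform of dimension $h$. So $e^Z$ has the law of $Y_I$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sharp}]
For bounded $n$ the claims hold by enlarging $K$, so assume $n\ge100$. We use two standard facts. First, a real function on $SO(n)$ that is $1$-Lipschitz for the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cnt^2}$~\cite[Theorem~5.17]{meckes}. Second, for $N\ge q$, the singular values of an $N\times q$ Gaussian matrix lie in $[\sqrt N-\sqrt q-t,\sqrt N+\sqrt q+t]$ with probability at least $1-2e^{-t^2/2}$~\cite[Theorem~II.13]{ds}.

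(1) Write $P^{-1/2}C^{1/2}=O_1e^{-H/2}$ with $O_1$ orthogonal. Conjugating by $O_1$ reduces the claim to $C=\Id$ and $P=e^H$, with $|H|=d$. Let $V$ be spanned by the first $h$ columns of a Haar matrix $O\in SO(n)$. Let $E$ be the sum of the eigenspaces of $H$ for eigenvalues in $[-1,1]$. Since $|H|^2\le n/100$, we have $\dim E\ge0.99n$.

Let $\Omega$ be the set of $O$ for which every unit vector of $V$, and every unit vector of $V^\perp$, has a projection of length at least $1/10$ on $E$. Each of these two subspaces is distributed as the range of a Gaussian matrix with at most $0.51n$ columns. Apply the second fact with $t=0.05\sqrt n$ to that matrix and to its projection on $E$. As $(\sqrt{0.99}-\sqrt{0.51}-0.05)/(1+\sqrt{0.51}+0.05)>1/10$, we get $\Pr(\Omega^c)\le Ke^{-cn}$.

Fix $t\in[0,1]$ and put $S=e^{-tH/2}$. On $\Omega$ we have $|S^{\pm1}x|\ge|x|/20$ for all $x\in V\cup V^\perp$. Let $O,O'\in\Omega$ give subspaces $V,V'$, and let $\Pi_t,\Pi_t'$ be the projectors onto $SV,SV'$. Since $(SV')^\perp=S^{-1}V'^\perp$, both $\|S^{-1}\Pi_t\|$ and $\|(\Id-\Pi_t')S\|$ are at most $20$. Moreover,
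\begin{equation}\label{eq:lip}
(\Id-\Pi_t')\Pi_t=(\Id-\Pi_t')S\ (\Id-\Pi_0')\Pi_0\ S^{-1}\Pi_t.
\end{equation}
For projectors of equal rank, $|\Pi-\Pi'|^2=2|(\Id-\Pi')\Pi|^2$. Thus $|\Pi_t-\Pi_t'|\le400|\Pi_0-\Pi_0'|\le800|O-O'|$. We may assume $d>0$. Then both of the maps
\[
O\mapsto G_V(P),\qquad O\mapsto\frac{\beta_V(P)}d=-\int_0^1\Bigl\langle\frac Hd,\Pi_t\Bigr\rangle\,dt
\]
are $800$-Lipschitz on $\Omega$ and bounded by $\sqrt n$ everywhere.

Let $\Phi$ be either map. Kirszbraun's theorem, followed by projection onto the ball of radius $\sqrt n$, extends $\Phi|_\Omega$ to an $800$-Lipschitz map $\tilde\Phi$ on $SO(n)$. We have $|\E\Phi-\E\tilde\Phi|\le2\sqrt n\Pr(\Omega^c)\le K/\sqrt n$. By the first fact, each coordinate of $\tilde\Phi$ has variance at most $K/n$. So $|\Q(\tilde\Phi-\E\tilde\Phi)|$ has mean at most $K\sqrt{m/n}$, and it is again Lipschitz. A second application of the first fact gives both tail bounds (with $m=1$ for the scalar map). The fourth moment bound follows by integrating the tail for $m=1$ up to $s=n$, and using $|G_V|\le\sqrt n$ beyond.

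(2) If $d\le1$, combine $f_C(P)\ge c_0d^2$ with (1) for $s=c'nd^2$, where $c'$ is small. When this $s$ is less than $1$ there is nothing to prove. If $d>1$, let $P_1$ be the point at distance $1$ from $C$ on the geodesic to $P$. Convexity gives $\beta_V(P)-\beta_V(C)\ge d\,(\beta_V(P_1)-\beta_V(C))$, and the previous case applies to $P_1$.
\end{proof}

\section{Proof of Proposition~\ref{prop:riem}}\label{app:riem}

(1) Consider a sample with label $i$ and a label $j\ne i$. By invariance take $C_i=\Id$, and write $X=O\diag(e^t)O^\T$ with $O$ Haar distributed in $SO(n)$. Condition on $t$. If $t=0$ there is no error, so assume $t_1>t_n$. Let $(V_q)$ be the flag of $O$, and let $t'$ be the ordered log-eigenvalues of $C_j^{-1}X$. By~\eqref{eq:kyfan}, $\sum_{a\le q}(t_a'-t_a)\ge\beta_{V_q}(C_j)$. Summation by parts gives
\[
|t'|^2-|t|^2\ge2\langle t,t'-t\rangle\ge2(t_1-t_n)\,\psi(C_j),\qquad\psi=\sum_q\frac{t_q-t_{q+1}}{t_1-t_n}\,\beta_{V_q}.
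\]
The function $\psi$ is convex and vanishes at $\Id$. So if $X$ is assigned to $C_j$, then $\psi(P)\le0$ at the point $P$ at distance $\delta=\min\{\Delta,1\}$ from $\Id$ on the geodesic to $C_j$. Since $\sum_q(t_q-t_{q+1})q(n-q)=\sum_{a<b}(t_a-t_b)$, Lemma~\ref{lem:convex} gives $\E\psi(P)\ge c\gamma\delta^2$. Identity~\eqref{eq:lip} holds for subspaces of any dimension, and here $\|S^{\pm1}\|\le e^{1/2}$. Hence $\psi(P)$ is $K\delta$-Lipschitz on all of $SO(n)$. Concentration and a union bound over $j$ finish the proof.

(2) Let $a=n^{-1/2}$, and let $H$ be diagonal with $n/2$ entries $a$ followed by $n/2$ entries $-a$. Put $C_1=\Id$, $C_2=e^H$ and $X=\exp(\rho(uu^\T-\Id/n))$, where $u$ is a uniform unit vector. The log-eigenvalues of $C_2^{-1}X$ form the vector $\rho(e_1-\frac1n\mathbf 1)+y$ with $\sum_by_b=0$. As $\rho\to\infty$, the vector $y$ stays bounded by interlacing, and $y_1\to\log(u^\T e^{-H}u)$. Therefore
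\[
\frac{d(C_2,X)^2-d(C_1,X)^2}{2\rho}\longrightarrow\log(\cosh a-\sigma\sinh a),\qquad\sigma=\sum_{b\le n/2}u_b^2-\sum_{b>n/2}u_b^2.
\]
The limit is negative exactly when $\sigma>\tanh(a/2)$. As $n\to\infty$, $\sqrt n\,\sigma$ converges in law to $N(0,2)$, so this event has limiting probability $\Pr(N(0,2)>1/2)>0.36$. The difference of the squared log-Euclidean distances is $1-2\rho a\sigma$, which is negative with probability tending to $1/2$ as $\rho\to\infty$. It remains to take $n$ large and then $\rho$ large. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The constants $K_1,\dots,K_5$ are chosen in this order, and $K_0$ is chosen last. Constants in $O(\cdot)$ may depend on those already chosen, but never on $K_0$. We may thus assume that $n$ is larger, and $\kappa/n$ smaller, than any such constant. Note that $k\le1/w\le n$, that $1\le\lambda\le\kappa\le1/w$, and that $\lambda=O(L)$.

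By Lemma~\ref{lem:mean}, the draws are independent, and a draw with label $i$ has law $\nu_{C_i}$. A given label is missing from $N_u$ draws with probability at most $e^{-10(\lambda+u)}$. For large $n$, Stages 1--3 use at most $n^{15}$ draws, whatever the constants are. The bounds on samples and operations are clear from the description. We show that each of the following five steps fails with probability at most $1/50$.

\medskip
$\bullet$ \textbf{Step 1: the acceptance tests.} Let $i(s)$ be the label of probe $s$. By Lemma~\ref{lem:rough}, an anchor or later draw with label $i$ satisfies
\[
p_s(V)=\beta_V(C_i)+\Lambda(C_i,C_{i(s)})+\Bigl(\beta_{W_s}(C_{i(s)})-\log\tbinom nh\Bigr)+Z+Z',
\]
where $\E e^{|Z|/4}$ and $\E e^{|Z'|/4}$ are at most $n^K$. Choose $K_1$ so large that, with probability at least $1-1/n$, we have $|Z+Z'|\le K_1L/4$ for all probes and all these draws in Stages 1--3. Suppose this holds, and that every label occurs among the anchors and among the probes.

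For each $j$, consider the first anchor $V^\circ$ with label $j$. For a draw with label $i$, the number $p_s(V)-p_s(V^\circ)$ equals $\Lambda(C_i,C_{i(s)})-\Lambda(C_j,C_{i(s)})$, up to a term independent of $s$ and an error of at most $K_1L/2$. So the draw is accepted if $i=j$. Conversely, if it is accepted, comparing probes with labels $j$ and $i$ gives $\Lambda(C_i,C_j)+\Lambda(C_j,C_i)\le2K_1L$. Then $i$ belongs to
\[
J=\{i:\Lambda(C_i,C_j)\le2K_1L\}.
\]
By~\eqref{eq:growth}, $d(C_i,C_j)=O(L)$ for all $i\in J$.

On the event just described, the run for this anchor coincides with an idealized run on the same draws. The idealized run accepts all draws with label $j$, rejects all draws with labels outside $J$, and applies the test to the others. We analyze the idealized run in Steps 2 and 3, conditionally on the anchors and probes only. Its accepted draws are governed by a fixed measure $\mu$, of mass $|\mu|\in[w,1]$, with
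\begin{equation}\label{eq:sandwich}
w_j\nu_{C_j}\le\mu\le\sum_{i\in J}w_i\nu_{C_i}.
\end{equation}
Apply Hoeffding's inequality to each coordinate, conditionally on the past. With probability at least $1-1/n$, every accepted average of $G_V(P)$ or $G_V(P)\otimes G_V(P)$ in the $k$ idealized runs is within $n^{-5/4}$ of its $\mu$-integral, in Euclidean norm. We assume this too, and note that $n^{-5/4}\le\eta$.

\medskip
$\bullet$ \textbf{Step 2: Stage 2 ends within distance $O(L)$ of $C_j$.} With overwhelming probability the batch contains $n+1$ accepted draws. The initial point $P$ is an equivariant function of their lines, so to estimate it we may assume that $C_j=\Id$ and $|x_t|=1$. The matrices $C_i$, $i\in J$, then have condition number $e^{O(L)}$. Successive accepted draws are independent with law $\mu/|\mu|$. By~\eqref{eq:sandwich}, each $x_t$ lies within distance $z$ of a given hyperplane with probability at most $w^{-1}\sqrt n\,e^{O(L)}z$.

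Hence, with probability at least $1-n^{-2}$, each $x_t$ is at distance at least $e^{-O(L)}$ from the span of any $n-1$ of the others. In that case the matrix $[x_1,\dots,x_n]$ and its inverse have norm $e^{O(L)}$. Also $|\log|\alpha_t||=O(L)$, because $|\alpha_t|$ is a ratio of two such distances. So the initial $P$ has condition number $e^{O(L)}$, and $d(P,C_j)=O(\sqrt n\,L)$.

The iteration is an inexact gradient descent on $\Psi(P)=\int(\beta_V(P)-\beta_V(C_j))\,d\mu$. This function is convex and $\sqrt n$-Lipschitz, has Hessian at most $1/2$, and vanishes at $C_j$. For a draw with label $i\in J$, Lemma~\ref{lem:rough}(1) gives
\[
\beta_V(P)-\beta_V(C_j)=\Lambda(C_i,P)-\Lambda(C_i,C_j)+Z-Z'.
\]
By Jensen's inequality, the means of $|Z|$ and $|Z'|$ conditional on acceptance are at most $4\log(n^K/w)=O(L)$. Since $\Lambda(C_i,P)\ge c_0(d(P,C_i)-1)$, we obtain
\begin{equation}\label{eq:coercive}
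\Psi(P)\ge|\mu|\,\bigl(c_0\,d(P,C_j)-O(L)\bigr)\qquad\text{for all }P\in\M.
\end{equation}
The initial value of $\Psi$ is $O(nL)$. A step with $|\hat g|>3\eta$ lowers $\Psi$ by at least $|\hat g|^2-\eta|\hat g|-|\hat g|^2/4\ge3\eta^2$. So the stopping test is met after $O(nL/w^2)<n^4$ steps. At that point $|\nabla\Psi(P)|\le4\eta=c_0w/2$, and convexity gives $\Psi(P)\le\frac12c_0|\mu|\,d(P,C_j)$. Together with~\eqref{eq:coercive}, this yields $d(P,C_j)=O(L)$.

\medskip
$\bullet$ \textbf{Step 3: the final list has a point within distance $O(\sqrt{\kappa/n})$ of $C_j$.} Write $f=f_{C_j}$. All moves in Stage 3 have length at most $1$. So every candidate is within distance $O(L^2)\le\sqrt n/10$ of every $C_i$ with $i\in J$, and Lemma~\ref{lem:sharp}(1) applies throughout. Fix a round $u$ and condition on the past. Let $P$ minimize $f$ on the current list, and put $\varphi=f(P)$ and $g=-\nabla f(P)$. We claim that $\mathcal G(P)$ contains a $\hat g$ with
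\begin{equation}\label{eq:grad}
|\hat g-g|\le r_u,\qquad r_u=O\bigl(\sqrt{(\kappa+u)/n}\bigr),
\end{equation}
except with probability $2e^{-10(\lambda+u)}+n^{-3}$.

For the spectral method, let $g_i$ be the mean of $G_V(P)$ under $\nu_{C_i}$, so that $g_j=g$. Let $M=\int G_V(P)\otimes G_V(P)\,d\mu$. By~\eqref{eq:sandwich} and the moment bound in Lemma~\ref{lem:sharp},
\[
w\,g\otimes g\ \preceq\ M\ \preceq\ \sum_{i\in J}w_i\,g_i\otimes g_i+\frac Kn\,\Id.
\]
So all but $k\le\lfloor1/w\rfloor$ eigenvalues of $M$, and of $\widehat M$, are $O(1/n)$. Consequently
\[
w\,|g-\Q g|^2\le\|(\Id-\Q)M(\Id-\Q)\|=O(1/n).
\]
Now apply Lemma~\ref{lem:sharp}(1) to the first of the $N_u$ further draws with label $j$, taking for $s$ a large multiple of $\lambda+u$. This gives~\eqref{eq:grad} with $\kappa=1/w$.

For the exhaustive method, use Lemma~\ref{lem:sharp}(1) with $m=1$ to choose $K_3$ such that $\nu_{C_j}\{|\langle G_V(P)-g,U\rangle|>r_*\}\le w/40$ for every unit $U$. Half-spaces of $\Sym$ have VC dimension at most $n^2$. By the Vapnik--Chervonenkis inequality, except with probability $n^{-3}$, the draws with label $j$ witness that $g$ is plausible. Maximality then gives~\eqref{eq:grad} with $r_u=2r_*$.

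We must also bound the size of $\mathcal G(P)$ in this method. Let $I,I'$ be witnesses for two plausible points more than $2r_*$ apart. Taking $U$ along their difference shows that $|I\cap I'|\le\frac w{20}(|I|+|I'|)$. If there were $\lceil4/w\rceil$ such points, then by inclusion--exclusion their witnesses would cover at least $\frac45\cdot\frac4w\cdot\frac w2n^9>n^9$ draws, which is impossible. So in both methods, $|\mathcal G(P)|\le N_u$ for every $P$.

Let $P'$ be the candidate built from $\hat g$. We have $f(P[U])\le\varphi-\langle g,U\rangle+|U|^2/4$ for all $U$, and truncation to the unit ball is $1$-Lipschitz. Treating $|g|\le1$ and $|g|>1$ separately, with $r_u\le1/2$, and using~\eqref{eq:growth}, we get
\begin{equation}\label{eq:descent}
f(P')\le\varphi-\tfrac14\min\{|g|^2,1\}+r_u^2\le\varphi-c_1\bar\varphi+r_u^2.
\end{equation}
Here $c_1\in(0,1)$ is absolute, and a bar denotes the minimum with $1$.

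There are at most $N_{u+1}N_u=e^{O(\lambda+u)}$ candidates. By Lemma~\ref{lem:sharp}(1) and a union bound, except with probability $2e^{-10(\lambda+u)}$, there is a voter with label $j$, and the first one satisfies
\[
|\beta_V(R)-\beta_V(C_j)-f(R)|\le\sigma_u\,d(R,C_j)\quad\text{for all candidates }R,\qquad\sigma_u=O\bigl(\sqrt{(\lambda+u)/n}\bigr).
\]
If $f(R)\ge1$, the right side is $O(L^3/\sqrt n)\le c_1/6$. If $f(R)<1$, then $d(R,C_j)=O(\sqrt{f(R)})$. In both cases the right side is at most $\frac{c_1}6\bar f(R)+O(\sigma_u^2)$. Let $P''$ be the choice of this voter, and put $\omega_u=(\kappa+u)/n$. Since $\beta_V(P'')\le\beta_V(P')$, inequality~\eqref{eq:descent} gives
\[
f(P'')-\tfrac{c_1}6\bar f(P'')\le f(P')+\tfrac{c_1}6\bar f(P')+O(\omega_u)\le\varphi-\tfrac{5c_1}6\bar\varphi+O(\omega_u).
\]
In particular $f(P'')\le2\varphi+O(\omega_u)$, so $\bar f(P'')\le2\bar\varphi+O(\omega_u)$. Substituting this back, the minimum $\varphi'$ of $f$ on the new list satisfies
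\[
\varphi'\le\varphi-\tfrac{c_1}2\min\{\varphi,1\}+O\Bigl(\frac{\kappa+u}n\Bigr).
\]
The last term is at most $c_1/4$. Initially $\varphi=O(L^2)$, by Step 2 and~\eqref{eq:growth}, with a constant that does not involve $K_2$. So for $K_2$ large, $\varphi\le1$ after $T/2$ rounds, and this persists. At the end,
\[
\varphi\le(1-c_1/2)^{T/2}+\sum_{u\ge1}(1-c_1/2)^{u-1}\,O\Bigl(\frac{\kappa+u}n\Bigr)=O(\kappa/n).
\]
The claim follows from~\eqref{eq:growth}. Summed over $u$ and $j$, the failure probabilities are at most $4k\sum_{u\ge1}e^{-10(\lambda+u)}+kTn^{-3}<1/50$.

\medskip
$\bullet$ \textbf{Step 4: one point per cluster.} The pool has at most $N_0N_1=e^{O(\lambda)}$ points. For each $i$ it contains a point $P_i$ within distance $O(\sqrt{\kappa/n})$ of $C_i$. Consider a voter with label $i$. By Lemma~\ref{lem:sharp}(1), with $s$ a large multiple of $\lambda$, we have $\beta_V(P_i)-\beta_V(C_i)=O(\kappa/n)$ except with probability $1/(200N_0)$. By Lemma~\ref{lem:sharp}(2), a pooled point $R$ with $d(R,C_i)>r$ has $\beta_V(R)-\beta_V(C_i)\ge cK_4^2\kappa/n$ except with probability $Ke^{-cK_4^2\kappa}$. Here we used $r\le1$.

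For $K_4$ large, a union bound shows that, with probability at least $49/50$, all labels occur among the voters and each voter chooses a point within distance $r$ of its own center. Since $\Delta>4r$, exactly $k$ points are kept, and after relabeling $d(R_j^0,C_j)\le r$. In particular $\theta^*=(C_j,\log w_j)_j$ lies in $\Theta$.

\medskip
$\bullet$ \textbf{Step 5: refinement and risk.} Put $\mathcal L=\E\ell_V$ and $a_j=y_j-\frac n2\beta_V(R_j)$. By~\eqref{eq:density}, the function $p_\theta=\sum_je^{a_j}$ has integral $\sum_je^{y_j}$ against the uniform measure, and $p_{\theta^*}$ is the density of $V$. Hence
\[
\mathcal L(\theta)-\mathcal L(\theta^*)=\int\Bigl(p_\theta-p_{\theta^*}-p_{\theta^*}\log\frac{p_\theta}{p_{\theta^*}}\Bigr)\ge0
\]
for all $\theta$, so $\theta^*$ is a critical point of $\mathcal L$. We show that the Hessian of $\mathcal L$ is at least $cw$ on $\Theta$.

Put $\pi_j=e^{a_j}/p_\theta$. Along a unit-speed geodesic with velocity $(H_j,z_j)_j$,
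\begin{equation}\label{eq:hess}
\ell_V''=\sum_je^{y_j}z_j^2+\frac n2\sum_j\pi_j\,\beta_V(R_j)''-\operatorname{Var}_\pi(a'),\qquad a_j'=z_j+\frac n2\langle G_V(R_j),H_j\rangle.
\end{equation}
Let $\E_i$ denote expectation under $\nu_{C_i}$. Fix $j\ne i$, and put $\delta=\min\{d(C_i,C_j),1\}$ and $x=n\delta^2$. The hypotheses give $x\ge K_0\kappa\ge K_0\lambda$, so $r/\delta$ is as small as we wish. On $\Theta$ we have $d(R_i,C_i)\le2r$ and $d(R_j,C_i)\ge\delta/2$. Apply Lemma~\ref{lem:sharp}(2) to $R_j$, and Lemma~\ref{lem:sharp}(1) with $s=x$ to $R_i$. Except with probability $Ke^{-cx}$,
\[
\beta_V(R_j)-\beta_V(R_i)\ge c\delta^2-r^2-Kr\delta\ge c\delta^2/2.
\]
As $e^{y_j-y_i}\le1/w$, it follows that
\begin{equation}\label{eq:overlap}
\E_i\pi_j\le Kw^{-1}e^{-cx}.
\end{equation}

The gradient of $\beta_V$ has norm at most $\sqrt n/2$ and is $\frac12$-Lipschitz under parallel transport. So $\langle G_V(R_j),H_j\rangle$ differs from $\langle G_V(C_i),\tilde H_j\rangle$ by at most $\min\{d(R_j,C_i),\sqrt n\}\,|H_j|$, where $\tilde H_j$ is the transport of $H_j$ to $C_i$. The same holds with $i$ in place of $j$. We have $\E_iG_V(C_i)=0$, $|z_j|\le1$ and $|H_j|\le n^{-1/2}$. By the moment bound in Lemma~\ref{lem:sharp}, $(\E_i(a_j'-a_i')^4)^{1/2}$ is therefore at most $Kx$ if $d(C_i,C_j)\le1$, and at most $Kn^2=Kx^2$ otherwise. Now $\operatorname{Var}_\pi(a')\le\sum_{j\ne i}\pi_j(a_j'-a_i')^2$, so Cauchy--Schwarz and~\eqref{eq:overlap} give
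\[
\E_i\operatorname{Var}_\pi(a')\le Kw^{-3/2}\sup_{x\ge K_0\lambda}x^2e^{-cx}\le Kw^{-3/2}(w/2)^{cK_0}.
\]
This is an arbitrarily small multiple of $w$ when $K_0$ is large. By~\eqref{eq:overlap}, $\E_i(1-\pi_i)$ is arbitrarily small too. Lemma~\ref{lem:convex} then gives
\[
\E_i[\pi_i\beta_V(R_i)'']\ge\bigl(c-\tfrac12\E_i(1-\pi_i)\bigr)|H_i|^2\ge c|H_i|^2/2.
\]
The first two terms of~\eqref{eq:hess} thus have mean at least $cw\sum_i(z_i^2+n|H_i|^2)=cw$, which proves the Hessian bound.

The convergence argument is now the usual one for projected stochastic gradient descent~\cite{zs}. We have $|\nabla\ell_V|^2\le n^2/16+k\le n^2$ on $\Theta$, so each step has length at most $1$. During a step each $R_j$ stays within distance $3$ of $C_j$. By the curvature bounds, the Hessian of the squared distance to $\theta^*$ is at most $K$ there. Projection onto the convex set $\Theta$ does not increase this distance. If $D_t$ denotes the distance to $\theta^*$ after $t$ steps, then
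\[
\E D_{t+1}^2\le(1-cw\tau)\,\E D_t^2+K\tau^2n^2.
\]
Since $D_0^2\le n^3$, for $K_5$ large the final iterate has $\E D_t^2\le\zeta^2/100$. So $D_t\le\zeta$ with probability at least $99/100$. In that case, for all $j$,
\[
d(R_j,C_j)\le\zeta/\sqrt n\le\varepsilon,\qquad\dG(R_j,C_j)\le n\zeta,\qquad|y_j-\log w_j|\le\zeta.
\]

Finally, couple a new sample $X$ with a flag $\xi$ as in~\eqref{eq:coupling}, and put $s_j=\log w_j-b_\xi(C_j)+v_j$. If $X$ has label $i$ and the Fr\'echet rule returns $j\ne i$, then $s_j\ge s_i-4n\zeta$. So either the rule $\operatorname{arg\,max}_js_j$ mislabels $\xi$, or two of the $s_j$ differ by at most $4n\zeta$. Since $0\le v_j\le\varepsilon/2$, that rule is correct with probability at least $e^{-\varepsilon/2}(1-\Err)$. Hence the first event has probability at most $\Err+\varepsilon/2$. The probability of the second event, averaged over the $v_j$, is at most $8k^2n\zeta/\varepsilon\le8\varepsilon/K_5$. If $K_5\ge1600$, Markov's inequality shows that it is at most $\varepsilon/2$ with probability at least $99/100$ over the $v_j$. The risk is then at most $\Err+\varepsilon$. \qed

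\end{document}
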